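\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[T1]{fontenc}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\T}{{\sf T}}
\newcommand{\cj}{\mathbf{j}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rankL}{rank_L}
\DeclareMathOperator{\rankR}{rank_R}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\diag}{diag}
\newcommand{\chid}{\chi_{\scriptscriptstyle\triangleright}}
\newcommand{\chii}{\chi_{\scriptscriptstyle\triangleleft}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
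\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}

\journal{}

\begin{document}

\begin{frontmatter}

\title{On nondegenerate matrix structures with equal left and right quaternion ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The left and right ranks of a quaternion matrix are known to agree when the matrix is symmetric or Hankel. We prove a converse. Consider a real $d$-dimensional space of $F\times G$ matrices, $2\le F\le G$, which is nondegenerate as a three-way tensor, and let its parameters take quaternion values. If $F=G$, the two ranks always agree if and only if $d\le 3$ or a change of bases makes all the matrices symmetric. If $F<G$ and $d\ge G-F+5$, they always agree if and only if a change of bases makes all the matrices Hankel. This bound on $d$ is optimal whenever $3\le F\le G-2$. For spaces that are transitive over $\bbC$, no condition on $d$ is needed. As a consequence, we determine all multilevel and multichannel Hankel embeddings whose quaternion rank is unambiguous.
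\end{abstract}

\end{frontmatter}

\section{Introduction}

Low-rank methods in signal processing and system identification start by arranging the data in a matrix with a prescribed linear structure \cite{markovsky}. A \emph{structure} is a linear subspace $\calL\subset\bbR^{F\times G}$. If $Z_1,\dots,Z_d$ is a basis of $\calL$, the quaternion matrices with this structure form the set
\begin{equation}\label{eq:structure}
\calL_\bbH=\{a_1Z_1+\cdots+a_dZ_d \mid a_1,\dots,a_d\in\bbH\}.
\end{equation}
A quaternion matrix has a left rank and a right rank, which may differ \cite{zhang}. A structure therefore gives rise, a priori, to two different low-rank models. We call $\calL$ \emph{balanced} if the two ranks agree on all of $\calL_\bbH$. Flores, Flamant and Le Bihan recently proved the following result.

\begin{theorem}[{\cite[Lemma 5 and Theorem 15]{ffl}}]\label{thm:known}
The symmetric $F\times F$ matrices form a balanced structure, and so do the $F\times G$ Hankel matrices, for all $F$ and $G$.
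\end{theorem}

The rectangular Hankel case is the surprising one, since such a matrix does not even have the size of its transpose. It raises the question of which other structures are balanced. The question is of practical interest, because images, sensor arrays and multichannel signals lead to multilevel and block versions of Hankel matrices. We are not aware of an earlier converse to Theorem~\ref{thm:known}. The closest result in spirit is due to Derksen, Klep, Makam and Vol\v{c}i\v{c} \cite[Theorem 5.2]{dkmv}: a tuple $(Z_i)$ is determined up to changes of bases by the ranks of the matrices $\sum_i Z_i\otimes T_i$. There the size of the $T_i$ grows with that of the tuple, whereas quaternions only provide certain $2\times2$ matrices.

We show that, under a standard nondegeneracy condition and apart from structures with few parameters, Theorem~\ref{thm:known} accounts for every balanced structure. Let $2\le F\le G$. Up to changes of bases, a nondegenerate balanced structure consists of symmetric matrices if $F=G$ and $d\ge4$ (Theorem~\ref{thm:square}), and of Hankel matrices if $F<G$ and $d\ge G-F+5$ (Theorem~\ref{thm:rect}). The latter bound is optimal for $3\le F\le G-2$ (Proposition~\ref{prop:sharp}). Transitive structures, in which no complex change of bases creates an identically zero entry, are classified in all dimensions (Theorem~\ref{thm:transitive}). They include the Hankel structures on arbitrary sampling grids (Corollary~\ref{cor:grids}).

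The proof perturbs a rank-deficient complex matrix in a quaternion direction. Comparing the two ranks to first order gives an identity between the kernels of two different matrices of the structure, from which we construct $G-F+1$ independent ways of symmetrizing it. The use of kernel sheaves to detect symmetry comes from the theory of determinantal representations \cite{beauville,kv}. In the rectangular case, the symmetrizers form a tensor of the kind that defines a Steiner bundle, and we have to recognize it as the multiplication of polynomials. Criteria for this in terms of unstable hyperplanes can be found in \cite{dk,ao}; we use a degree count instead.

Section~\ref{sec:prelim} fixes the notation and collects elementary tools. The classification is proved in Section~\ref{sec:main}. Section~\ref{sec:discussion} examines the sharpness of the hypotheses and the consequences for low-rank models.

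\section{Preliminaries}\label{sec:prelim}

We write $\bbH=\bbC\oplus\bbC\cj$, and a bar denotes complex conjugation. For $B\in\bbH^{F\times G}$, the numbers $\rankL B$ and $\rankR B$ are the dimensions of the left and right spans of its columns. The right rank is also the dimension of the left span of the rows \cite{zhang}. Transposition exchanges the two ranks. So does applying an anti-automorphism of $\bbH$, such as quaternion conjugation, to all entries. If $B=B_1+B_2\cj$ with $B_1,B_2$ complex, its direct and reverse complex adjoints are
\[
\chid(B)=\begin{bmatrix}B_1&B_2\\-\ol{B_2}&\ol{B_1}\end{bmatrix},\qquad
\chii(B)=\begin{bmatrix}B_1&-\ol{B_2}\\B_2&\ol{B_1}\end{bmatrix}.
\]
Their ranks are $2\rankR B$ and $2\rankL B$, respectively \cite[Proposition 2.7]{flmz}.

Two structures $\calL$ and $P\calL Q$, with $P,Q$ real and invertible, are called \emph{equivalent}. Being balanced is preserved by equivalence, by transposition and by passing to a subspace. Every structure with a single row is balanced. We therefore assume throughout that
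\[
2\le F\le G,\qquad m:=G-F+1,\qquad d:=\dim\calL,\qquad V:=\bbC^F,\qquad W:=\bbC^G.
\]
Let $\calL_\bbC$ be the complex span of $\calL$. The two kernels of $A\in\calL_\bbC$ are
\[
N_A=\{u\in V\mid u^\T A=0\},\qquad M_A=\{v\in W\mid Av=0\}.
\]
For $u\in V$ and $v\in W$, let $u\cdot v\in\calL_\bbC^*$ be the linear form $Z\mapsto u^\T Zv$. For subspaces $N\subset V$ and $M\subset W$, we write $N\cdot M$ for the span of these products.

\begin{definition}\label{def:nondeg}
The structure $\calL$ is \emph{transitive} if $u\cdot v\ne0$ for all nonzero $u\in V$ and $v\in W$. It is \emph{nondegenerate} if $u\cdot v\neq0$ whenever $A\in\calL_\bbC$, $u\in N_A$ and $v\in M_A$ are all nonzero.
\end{definition}

Both conditions involve complex vectors. Transitive spaces \cite{dmr} are also called $1$-generic \cite{eis88}, and they are clearly nondegenerate. Nondegeneracy is the usual notion for the $F\times G\times d$ tensor $(Z_1,\dots,Z_d)$. In the formats that admit a hyperdeterminant, it means that the hyperdeterminant is nonzero \cite[Chapter 14]{gkz}. It can be read on the variety
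\[
Y=\{(u,A)\in\bbP(V)\times\bbP(\calL_\bbC)\mid u^\T A=0\}.
\]
The differential of the $G$ defining equations is $(x,Z)\mapsto x^\T A+u^\T Z$. A vector $v$ annihilates its image exactly when $Av=0$ and $u\cdot v=0$. Hence $\calL$ is nondegenerate if and only if these equations have independent differentials at every point of $Y$. By Bertini's theorem, \emph{a generic real subspace of a nondegenerate structure is nondegenerate}. In particular, a generic structure of any dimension is nondegenerate.

Let $\calP_n$ be the space of complex binary forms of degree $n$ in $(s,t)$. In the monomial bases, Hankel matrices are the bilinear forms $(u,v)\mapsto Z(uv)$ on $\calP_{F-1}\times\calP_{G-1}$, where $Z\in\calP_{F+G-2}^*$. Such a form has rank one exactly when $Z$ is a nonzero multiple of the evaluation at a point of $\bbP^1$. We will use three classical facts.

\begin{lemma}\label{lem:tools}
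\begin{enumerate}
\item[(a)] (Hopf) If a bilinear map $E_1\times E_2\to E_3$ between nonzero complex spaces has no zero divisors, then its image spans a space of dimension at least $\dim E_1+\dim E_2-1$.
\item[(b)] (Kronecker) If a bilinear map $\calP_1\times\bbC^n\to\bbC^{n+1}$ has no zero divisors, then suitable isomorphisms $\bbC^n\cong\calP_{n-1}$ and $\bbC^{n+1}\cong\calP_n$ turn it into the multiplication of forms. They can be chosen real if the map is real.
\item[(c)] Let $C(\eps)=C_0+\eps C_1+O(\eps^2)$ be a complex matrix, and let $r$ be the rank of the form $u^\T C_1v$ on $\ker C_0^\T\times\ker C_0$. Then $\rank C(\eps)\ge\rank C_0+r$ for small $\eps\ne0$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), the projectivized kernel of $E_1\otimes E_2\to E_3$ misses the Segre variety, whose dimension is $\dim E_1+\dim E_2-2$. In (b), we have a pencil of $(n+1)\times n$ matrices whose nonzero members are all injective, so its Kronecker normal form is a single singular block \cite[Chapter XII]{gantmacher}. For (c), reduce $C_0$ to $\diag(I,0)$ and take the Schur complement of the first block.
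\end{proof}

\begin{definition}
A \emph{symmetrizer} of $\calL$ is a matrix $T\in\bbC^{G\times F}$ such that $ZT$ is symmetric for all $Z\in\calL$. Equivalently, $x\cdot Ty=y\cdot Tx$ for all $x,y\in V$. The space of symmetrizers is denoted by $K$.
\end{definition}

The space $K$ is stable under conjugation. Since $ATu=T^\T A^\T u$, every symmetrizer maps $N_A$ into $M_A$.

\begin{remark}\label{rk:known}
The $m$ shifts are symmetrizers of the Hankel structure, and this gives a short proof of Theorem~\ref{thm:known}. The symmetric case follows by transposition. For a quaternion Hankel matrix $B$, view the left relations among its rows as a left subspace $N\subset\bbH[t]$, of dimension $n=F-\rankR B$. Then $N+tN+\cdots+t^{m-1}N$ consists of left relations among the columns. If $n\ge1$, its dimension is at least $n+m-1$, as one sees by shifting an element of maximal degree. Thus $\rankL B\le\rankR B$, which is also true if $n=0$. Quaternion conjugation gives the opposite inequality.
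\end{remark}

\section{The classification of nondegenerate balanced structures}\label{sec:main}

We begin with the rank-deficient complex matrices of the structure. Let $X\subset\bbP(\calL_\bbC)$ be the image of $Y$, and let $X_c\subset X$ be the locus where the rank equals $F-c$. For $A\in X_c$, one has $\dim N_A=c$ and $\dim M_A=m+c-1$. These kernels form vector bundles $N$ and $M$ on each $X_c$.

\begin{lemma}\label{lem:geometry}
Let $\calL$ be nondegenerate, with $d\ge m+3$.
\begin{enumerate}
\item[(a)] $Y$ is smooth and irreducible of dimension $d-m-1$, and $H^1(Y,\calO_Y)=0$.
\item[(b)] The tangent spaces of $X_c$ have codimension at least $m+2c-2$ in $\bbP(\calL_\bbC)$. The variety $X_1$ is isomorphic to a dense open subset of $Y$, and $X\setminus X_1$ has codimension at least $2$ in $X$.
\item[(c)] Regular functions on $X_1$ are constant, and the restriction map $V^*\to H^0(X_1,N^*)$ is bijective. In particular, the lines $N_A$, $A\in X_1$, span $V$.
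\end{enumerate}
\end{lemma}
\begin{proof}
(a) The variety $Y$ is a transversal intersection of $G$ divisors of type $(1,1)$, of dimension $F+d-2-G\ge2$. Its Koszul resolution consists of sums of the bundles $\calO(-k,-k)$, $0\le k\le G$. For $k\ge1$, these have no cohomology in degrees below $F+d-2$. Hence $H^0(\calO_Y)=\bbC$ and $H^1(\calO_Y)=0$.

(b) The tangent space of $X_c$ at $A$ is annihilated by $N_A\cdot M_A$. By nondegeneracy and Lemma~\ref{lem:tools}(a), this space has dimension at least $m+2c-2$. The preimage of $X_c$ in $Y$ is a $\bbP^{c-1}$-bundle, so it has codimension at least $c-1$. Therefore the preimage of $X_1$, which is the graph of $A\mapsto N_A$, is dense in $Y$. It follows that $X$ is irreducible of codimension $m$, which gives the last claim.

(c) By (b), a regular function on $X_1$ extends to the normalization of the projective variety $X$, so it is constant. Let $S$ be the ring of polynomial functions on $\calL_\bbC$, and let $C$ be the cokernel of the tautological map $W\otimes S(-1)\to V^*\otimes S$. Its support is the cone over $X$, which has the expected codimension $m$. Thus $C$ is resolved by the Buchsbaum--Rim complex and is Cohen--Macaulay \cite[Section A2.6]{eis95}. Near $A\in X_1$, it is the quotient of the structure sheaf by the $m$ entries of a Schur complement. Their differentials form a basis of $N_A\cdot M_A$, so they cut out $X_1$ with its reduced structure, and $C$ restricts to the line bundle $N^*$. The rest of the support has codimension at least $2$, so $C$ has depth at least $2$ along it. Therefore $C=\bigoplus_kH^0(X_1,N^*(k))$, and the part of degree $0$ gives the claim.
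\end{proof}

We shall use the following observation twice. If $R$ is a smooth irreducible variety stable under conjugation, then the pairs $(A,\ol A)$ are Zariski dense in $R\times R$. Indeed, in local coordinates they are the points $(z,\ol z)$, and a holomorphic function vanishing at these points is zero.

Let $\Omega\subset X_1\times X_1$ be the open set of pairs $(A,A')$ for which $N_A\cdot M_{A'}$ and $N_{A'}\cdot M_A$ both have dimension $m$. If $\calL$ is nondegenerate, $\Omega$ contains the diagonal. The next lemma turns the equality of the quaternion ranks into a statement about complex matrices.

\begin{lemma}[Exchange of kernels]\label{lem:exchange}
Let $\calL$ be nondegenerate and balanced, with $d\ge m+3$. Then $N_A\cdot M_{A'}=N_{A'}\cdot M_A$ for all $(A,A')\in\Omega$.
\end{lemma}
\begin{proof}
The condition is closed in $\Omega$, so we may assume that $A'=\ol A$. Choose invertible complex matrices $P,Q$ with $PAQ=\diag(I_{F-1},0)$. The last row $u^\T$ of $P$ spans $N_A$, and the last columns $v_1,\dots,v_m$ of $Q$ span $M_A$. For $B\in\calL_\bbH$ close to $A$, let $\Sigma(B)\in\bbH^m$ be the Schur complement of the leading block of size $F-1$ in $PBQ$. Then $\rankR B=F-1$ if and only if $\Sigma(B)=0$. The differential of $\Sigma$ at $A$ is
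\[
Z'+Z\cj\;\longmapsto\;\big(u^\T Z'v_k+(u^\T Z\ol{v_k})\,\cj\big)_{k=1}^m,\qquad Z',Z\in\calL_\bbC.
\]
It is surjective, because $N_A\cdot M_A$ and $N_A\cdot M_{\ol A}$ have dimension $m$.

Let $Z\in\calL_\bbC$ be annihilated by $N_A\cdot M_{\ol A}$. The implicit function theorem gives a real curve $B(\eps)=A+\eps Z\cj+O(\eps^2)$ in $\calL_\bbH$ along which the right rank is $F-1$. Since $\calL$ is balanced, the matrix
\[
\chii(B(\eps))=\begin{bmatrix}A&0\\0&\ol A\end{bmatrix}+\eps\begin{bmatrix}0&-\ol Z\\Z&0\end{bmatrix}+O(\eps^2)
\]
has rank at most $2F-2$. By Lemma~\ref{lem:tools}(c), $\ol u^\T Zv_k=0$ for all $k$. Hence $N_{\ol A}\cdot M_A\subset N_A\cdot M_{\ol A}$, and the two spaces have the same dimension.
\end{proof}

We now show that the mechanism of Remark~\ref{rk:known} is always at work.

\begin{proposition}\label{prop:symmetrizers}
Let $\calL$ be nondegenerate and balanced, with $d\ge m+3$. Then $\dim K=m$, and every nonzero symmetrizer is injective.
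\end{proposition}
\begin{proof}
Step 1. We prove that the complement of $\Omega$ in $X_1\times X_1$ has codimension at least $2$. Suppose that it contains a prime divisor. The closure of this divisor in $Y\times Y$ is the zero set of a section $\varphi$ of a line bundle. Since $H^1(\calO_Y)=0$, this bundle is an exterior product $\Lambda_1\boxtimes\Lambda_2$ \cite[Exercise III.12.6]{hartshorne}. Write $\varphi(A,A')=\sum_{i=1}^ra_i(A)b_i(A')$, with the $a_i$ linearly independent and the $b_i$ nonzero. The section $\varphi_0(A)=\varphi(A,A)$ has no zero on $X_1$, because $\Omega$ contains the diagonal. By Lemma~\ref{lem:geometry}(c), each $a_ib_1/\varphi_0$ is a nonzero constant. Thus $r=1$, and neither $a_1$ nor $b_1$ vanishes on $X_1$. So $\varphi$ has no zero on $X_1\times X_1$, a contradiction.

Step 2. Let $\calE=\Hom(N,M)$, a bundle of rank $m$ on $X_1$. By Lemma~\ref{lem:exchange}, for $(A,A')\in\Omega$ there is a unique isomorphism $\theta_{A,A'}:\calE_{A'}\to\calE_A$ such that
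\begin{equation}\label{eq:theta}
u\cdot\tau(u')=u'\cdot(\theta_{A,A'}\tau)(u)\qquad(u\in N_A,\ u'\in N_{A'},\ \tau\in\calE_{A'}).
\end{equation}
It depends regularly on $(A,A')$, its inverse is $\theta_{A',A}$, and $\theta_{A,A}$ is the identity. By Step 1, $\theta$ extends to the smooth variety $X_1\times X_1$, and these identities persist.

Fix $A_0\in X_1$. The maps $\theta_{A,A_0}$ trivialize $\calE$, so $\dim H^0(X_1,\calE)=m$. In this trivialization, $\theta$ is a matrix of regular functions on $X_1\times X_1$. It is therefore constant, and equal to the identity. By Lemma~\ref{lem:geometry}(c), each section of $\calE\subset N^*\otimes W$ is induced by a unique linear map $T:V\to W$. Equation \eqref{eq:theta} now reads $u\cdot Tu'=u'\cdot Tu$. Since the lines $N_A$ span $V$, the map $T$ is a symmetrizer. Conversely, every symmetrizer induces a section of $\calE$. Hence $\dim K=m$.

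Step 3. Let $T\in K$ have rank $r<F$. For $x\in\ker T$, we have $x\cdot Ty=y\cdot Tx=0$ for all $y$. So each $A\in\calL_\bbC$ induces a bilinear form on $\ker T\times(W/TV)$, of size $(F-r)\times(G-r)$. The locus in $\bbP(\calL_\bbC)$ where this form has rank less than $F-r$ is nonempty, of codimension at most $m$, and contained in $X$. It equals $X$ by irreducibility. Thus $N_A\subset\ker T$ for all $A\in X_1$, and $T=0$.
\end{proof}

This is enough in the square case. In the rectangular case, $(T,u)\mapsto Tu$ is a bilinear map $K\times V\to W$ that attains the bound in Lemma~\ref{lem:tools}(a). When $m,F\ge3$, most such maps are not multiplications of forms. To identify ours, we use the matrices of rank $F-2$.

\begin{lemma}\label{lem:curve}
Let $\calL$ be nondegenerate and balanced, with $F\ge3$ and $d=m+4$. Then $X=X_1\cup X_2$, and $X_2$ is a smooth irreducible projective curve of degree $\binom{F+m}{m+2}$.
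\end{lemma}
\begin{proof}
By Lemma~\ref{lem:geometry}, $Y$ is a threefold, $X_c$ is empty for $c\ge3$, and the tangent spaces of $X_2$ have dimension at most $1$. Let $\xi$ and $\eta$ be the classes of $\calO(1,0)$ and $\calO(0,1)$ on $Y$. For $(u,A)\in Y$, the space $Ku$ has dimension $m$ and lies in $M_A$. Thus $A$ induces a pairing between the spaces $V/\bbC u$ and $W/Ku$, both of dimension $F-1$. These spaces form bundles with first Chern classes $\xi$ and $m\xi$. The determinant of the pairing therefore defines an effective divisor
\[
D\sim(F-1)\eta-(m+1)\xi,
\]
whose support is the preimage of $X_2$, a $\bbP^1$-bundle over $X_2$.

The Koszul resolution of $\calO_Y(-D)$ on $\bbP^{F-1}\times\bbP^{m+3}$ consists of sums of the bundles $\calO(m+1-k,1-F-k)$, $0\le k\le G$. The first degree is greater than $-F$ and the second is negative. Such a bundle can only have cohomology when $k\le m+1$, and only in degree $m+3$. It contributes to $H^i(\calO_Y(-D))$ only for $i=m+3-k\ge2$. Hence $H^0(\calO_D)=\bbC$, so $D$ is nonempty and connected. It follows that $X_2$ is a connected curve. By the bound on its tangent spaces it is smooth, and so irreducible.

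Let $\delta$ be its degree. A generic hyperplane of $\calL$ cuts out a smooth surface $Y'\subset Y$. On this surface $D=\sum_{i=1}^\delta b_iC_i$, where the $C_i=\bbP(N_{A_i})\times\{A_i\}$ are disjoint lines with $\xi C_i=1$ and $\eta C_i=0$. The canonical class of $Y'$ is $(m-1)\xi+(G-m-3)\eta$, so adjunction gives $C_i^2=-(m+1)$. Since also $DC_i=-(m+1)$, all $b_i$ equal $1$. Finally, $Y'$ has class $(\xi+\eta)^G$ in $\bbP^{F-1}\times\bbP^{m+2}$, whence
\[
\delta=D\xi=(F-1)\binom G{F-2}-(m+1)\binom G{F-3}=\binom G{F-2}+\binom G{F-3}=\binom{F+m}{m+2}.
\]
Here we used $(F-2)\binom G{F-2}=(m+2)\binom G{F-3}$.
\end{proof}

\begin{proposition}\label{prop:complex}
Let $\calL$ be nondegenerate and balanced, with $m\ge2$. Assume that $d\ge m+4$, or that $d\geq m+3$ and $\min(m,F)=2$. Then there are isomorphisms $K\cong\calP_{m-1}$, $V\cong\calP_{F-1}$ and $W\cong\calP_{G-1}$ that turn $(T,u)\mapsto Tu$ into the multiplication of forms. In the monomial bases, all elements of $\calL_\bbC$ are Hankel.
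\end{proposition}
\begin{proof}
If $\min(m,F)=2$, the isomorphisms are given by Proposition~\ref{prop:symmetrizers} and Lemma~\ref{lem:tools}(b). Let $m,F\ge3$. To construct them, we replace $\calL$ by a generic subspace of dimension $m+4$. By Proposition~\ref{prop:symmetrizers}, this does not change $K$.

For $A\in X_2$, Lemma~\ref{lem:tools}(b) shows that $K\times N_A\to M_A$ is isomorphic to the multiplication $\calP_{m-1}\times\calP_1\to\calP_m$. The point evaluations on $\calP_{m-1}$ give a rational normal curve $\Gamma_A\subset\bbP(K^*)$. These curves form an algebraic family: $\Gamma_A$ is the image of the embedding that sends $x\in\bbP(N_A)$ to the map from $K$ onto the line $\Hom(N_A/\bbC x,M_A/Kx)$. Rational normal curves in $\bbP^{m-1}$ are parametrized by $\mathrm{PGL}_m/\mathrm{PGL}_2$, which is an affine variety because $\mathrm{PGL}_2$ is reductive. Since $X_2$ is projective and connected, $\Gamma_A$ does not depend on $A$.

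Fix an identification $K=\calP_{m-1}$ that yields this curve. Any two such identifications differ by a linear substitution in $(s,t)$. Let $V'$ be the space of linear maps $n:\calP_1\to V$ such that
\begin{equation}\label{eq:Vprime}
(\ell f)\,n(\ell')=(\ell'f)\,n(\ell)\qquad(\ell,\ell'\in\calP_1,\ f\in\calP_{m-2}),
\end{equation}
where $\ell f$ and $\ell'f$ act as elements of $K$. By the above, every $N_A$ with $A\in X_2$ is the image of some $n\in V'$. Nonzero symmetrizers are injective, so \eqref{eq:Vprime} shows that every nonzero $n\in V'$ is injective. In particular, $n$ is determined up to a scalar by its image, since two isomorphisms onto the same plane have a singular linear combination.

Let $a=\dim V'$, and let $\calL'$ be a generic hyperplane of $\calL$. The set
\[
\{(n,A)\in\bbP(V')\times\bbP(\calL'_\bbC)\mid n(\calP_1)\subset N_A\}
\]
is a linear section of the Segre variety $\bbP^{a-1}\times\bbP^{m+2}$. By Lemma~\ref{lem:curve}, it consists of exactly $\binom{F+m}{m+2}$ points. By B\'ezout's inequality, this number is at most the degree $\binom{a+m+1}{m+2}$ of the Segre variety. Hence $a\ge F-1$. The evaluation map $\calP_1\times V'\to V$ has no zero divisors, so Lemma~\ref{lem:tools} gives $a=F-1$ and identifies this map with the multiplication $\calP_1\times\calP_{F-2}\to\calP_{F-1}$. Now \eqref{eq:Vprime} says that the image of a pair of monomials under $K\times V\to W$ depends only on their product. This map therefore factors through a linear map $\calP_{G-1}\to W$, which is bijective by Lemma~\ref{lem:tools}(a).

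Finally, let $Z$ belong to the original space $\calL_\bbC$. In the monomial bases, the definition of $K$ gives $Z_{i,j+k}=Z_{j,i+k}$ for $0\le i,j<F$ and $0\le k<m$. Given $i\le F-2$ and $l\le G-2$, write $l=j+k$ with $j\le F-1$ and $k\le m-2$. Then $Z_{i+1,l}=Z_{j,i+k+1}=Z_{i,l+1}$, so $Z$ is Hankel.
\end{proof}

It remains to descend from $\bbC$ to $\bbR$. This is not automatic: when $F$ and $G$ are odd, the complex Hankel structure has a second real form, attached to the conic without real points. We show that it does not occur.

\begin{lemma}\label{lem:real}
Under the assumptions of Proposition~\ref{prop:complex}, $\calL$ is equivalent to a space of real Hankel matrices.
\end{lemma}
\begin{proof}
The point evaluations are, up to scalars, the $\beta\in W^*$ for which $(T,u)\mapsto\beta(Tu)$ has rank one. Conjugation therefore permutes them, and it permutes the point evaluations on $V$ in the same way. It thus induces an antiholomorphic involution of $\bbP^1$. After a linear substitution, this involution is $z\mapsto\ol z$ or $z\mapsto-1/\ol z$. Define accordingly
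\[
f^*(s,t)=\ol{f(\ol s,\ol t)}\qquad\text{or}\qquad f^*(s,t)=\ol{f(-\ol t,\ol s)}.
\]
For $u\in V$, the forms $\ol u$ and $u^*$ have the same zeros, so $\ol u=cu^*$ for a constant $c$. Since conjugation is an involution, $|c|=1$ and $u^{**}=u$. After rescaling the isomorphism $V\cong\calP_{F-1}$, we have $c=1$. The same applies to $W$. In the first case, the monomials are real vectors and we are done.

Suppose that the second case holds. Then $f^{**}=(-1)^{\deg f}f$, so $F$ and $G$ are odd, and $F,m\ge3$. Each $Z\in\calL_\bbC$ is a linear form on $\calP_{F+G-2}$, and $\ol Z(f)=\ol{Z(f^*)}$. We construct a matrix of $\calL_\bbH$ whose two ranks differ.

We may replace $\calL$ by the subspace of dimension $m+4$ used in the previous proof. That proof shows that each $A\in X_2$ has kernels $N_A=g\calP_1$ and $M_A=g\calP_m$, for some $g\in\calP_{F-2}$. The open condition $\dim(N_A\cdot M_{A'})\ge m+2$ holds on the diagonal of $X_2\times X_2$. As $X_2$ is irreducible, it also holds at some pair $(A,\ol A)$, which we fix. Thus both maps
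\begin{equation}\label{eq:onto}
\calL_\bbC\to\calP_{m+1}^*,\qquad Z\mapsto Z(g^2\,\cdot\,)\quad\text{and}\quad Z\mapsto Z(gg^*\,\cdot\,),
\end{equation}
are surjective.

For $q\in\calP_{F-2}$ and $B=B_1+B_2\cj\in\calL_\bbH$, define $\Psi(q,B)\in\calP_G^*$ by
\[
\Psi(q,B)(f)=B_1(qf)-\ol{B_2}(q^*f).
\]
Suppose that $\Psi(q,B)=0$ and $q\neq0$. Conjugating and using $q^{**}=-q$, we get $B_2(qf)+\ol{B_1}(q^*f)=0$ for all $f$. Therefore $(sq,sq^*)$ is a left null vector of $\chid(B)$, and $\rankR B<F$.

We have $\Psi(g,A)=0$. The derivative of $\Psi$ at $(g,A)$ in the direction $(p,Z_1+\ol{Z_2}\,\cj)$, with $Z_1,Z_2\in\calL_\bbC$, is
\begin{equation}\label{eq:dPsi}
f\mapsto A(pf)+Z_1(gf)-Z_2(g^*f).
\end{equation}
The form $A(p\,\cdot\,)$ vanishes on $g\calP_{m+1}$, and it is zero only if $p\calP_1\subset N_A$, that is, if $p\in\bbC g$. These forms thus fill the annihilator of $g\calP_{m+1}$ in $\calP_G^*$, whose dimension is $F-2$. Together with \eqref{eq:onto}, this shows that $\Psi$ is a submersion at $(g,A)$.

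Choose two points of $\bbP^1$ which, together with their images under $z\mapsto-1/\ol z$, give four distinct points. Let $\psi\in\calP_{m+1}^*$ be the sum of evaluations at the first two. Then $\psi'(f):=\ol{\psi(f^*)}$ is a sum of evaluations at the other two. By \eqref{eq:onto}, we can choose $Z_1,Z_2$ with $Z_1(g^2\,\cdot\,)=Z_2(gg^*\,\cdot\,)=\psi$, and then $p$ such that \eqref{eq:dPsi} vanishes. The implicit function theorem gives a curve
\[
B(\eps)=A+\eps(Z_1+\ol{Z_2}\,\cj)+O(\eps^2)\in\calL_\bbH\qquad\text{with}\quad\rankR B(\eps)<F.
\]
On the other hand,
\[
\chii(B(\eps))=\begin{bmatrix}A&0\\0&\ol A\end{bmatrix}+\eps\begin{bmatrix}Z_1&-Z_2\\\ol{Z_2}&\ol{Z_1}\end{bmatrix}+O(\eps^2).
\]
The left and right null vectors of the first term are $(g\ell,g^*\ell')$ and $(gv,g^*v')$, with $\ell,\ell'\in\calP_1$ and $v,v'\in\calP_m$. Since $\ol{Z_2}(gg^*\,\cdot\,)=-\psi'$ and $\ol{Z_1}((g^*)^2\,\cdot\,)=\psi'$, the second term induces on them the form
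\[
\psi\big(\ell(v-v')\big)-\psi'\big(\ell'(v-v')\big).
\]
This form has rank $4$, because four distinct evaluations are independent on $\calP_m$ for $m\ge3$. By Lemma~\ref{lem:tools}(c), $\chii(B(\eps))$ has rank $2(F-2)+4=2F$ for small $\eps\neq0$. Thus $\rankL B(\eps)=F$, and $\calL$ is not balanced, a contradiction.
\end{proof}

We can now state the main results. The first one settles the nondegenerate square case.

\begin{theorem}\label{thm:square}
A nondegenerate structure $\calL\subset\bbR^{F\times F}$ is balanced if and only if $d\le3$ or $\calL$ is equivalent to a space of symmetric matrices.
\end{theorem}
\begin{proof}
Let $\calL$ be balanced, with $d\ge4$. By Proposition~\ref{prop:symmetrizers}, $K$ is a line spanned by an invertible matrix $T$. Since $K$ is stable under conjugation, $T$ can be taken real, and $\calL T$ consists of symmetric matrices.

Conversely, symmetric structures are balanced by Theorem~\ref{thm:known}. So is every structure with $d\le3$, of any size. Indeed, let $B=a_1Z_1+a_2Z_2+a_3Z_3\ne0$, with $Z_i$ real. Multiplying $B$ by a nonzero quaternion preserves both ranks, so after reordering we may assume that $a_1=1$. Let $\mu$ be a pure unit quaternion orthogonal to $a_2$ and $a_3$. Quaternion conjugation followed by $x\mapsto\mu x\mu^{-1}$ is an anti-automorphism that fixes $a_1,a_2,a_3$. It fixes $B$ and exchanges its two ranks.
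\end{proof}

\begin{theorem}\label{thm:rect}
Let $2\le F<G$, and let $\calL\subset\bbR^{F\times G}$ be a nondegenerate structure with $d\ge G-F+5$. Then $\calL$ is balanced if and only if it is equivalent to a space of Hankel matrices. If $F=2$ or $G=F+1$, the same holds for $d\ge G-F+4$.
\end{theorem}
\begin{proof}
Combine Lemma~\ref{lem:real} with Theorem~\ref{thm:known}.
\end{proof}

For transitive structures, the assumptions on the dimension disappear.

\begin{theorem}\label{thm:transitive}
Let $2\le F\le G$. A transitive structure $\calL\subset\bbR^{F\times G}$ is balanced if and only if either $F=G$ and $\calL$ is equivalent to a space of symmetric matrices, or $F<G$ and $\calL$ is equivalent to the space of all Hankel matrices.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:tools}(a), $d\ge F+G-1$, which is the dimension of the Hankel structure. If $F=2$ and $d=G+1$, apply Lemma~\ref{lem:tools}(b) to $(u,v)\mapsto u\cdot v$. It shows that $\calL$ is equivalent to the Hankel structure, so both conditions hold. If $F=2$ and $d\ge G+2$, then $d\ge G-F+4$. If $F\ge3$, then $d\ge G-F+5$. In these two cases, Theorem~\ref{thm:square} or Theorem~\ref{thm:rect} applies.
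\end{proof}

\begin{corollary}\label{cor:grids}
Let $I,J\subset\bbZ^k$ be finite sets, each with at least two elements. The matrix $[h_{i+j}]_{i\in I,j\in J}$ has equal left and right ranks for every quaternion array $h$ if and only if $J$ is a translate of $I$, or $I$ and $J$ are arithmetic progressions with a common difference.
\end{corollary}
\begin{proof}
The two cases give symmetric and Hankel matrices, so they are balanced. For the converse, we may assume that $|I|\le|J|$. Identify $V$ and $W$ with the spaces of Laurent polynomials supported on $I$ and $J$. Then $u\cdot v$ is the ordinary product, so the structure is transitive and Theorem~\ref{thm:transitive} applies.

If $|I|<|J|$, it gives $|I+J|=|I|+|J|-1$. This equality characterizes arithmetic progressions with a common difference \cite[Chapter 5]{taovu}. If $|I|=|J|$, there is an invertible symmetrizer $T$. Taking a monomial for $x$ in $x\,T(y)=y\,T(x)$ shows that $T$ is the multiplication by a Laurent polynomial $r$. Since $rV=W$ contains a monomial, $r$ is a multiple of a monomial, and $J$ is a translate of $I$.
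\end{proof}

\section{Discussions}\label{sec:discussion}

\paragraph{Sharpness of Theorem~\ref{thm:rect}}
Just below the threshold, a third family of balanced structures appears. Its symmetrizers form the tensor that Dolgachev and Kapranov associate with a hyperplane arrangement \cite{dk}.

\begin{proposition}\label{prop:sharp}
For $3\le F\le G-2$, there is a nondegenerate balanced structure of dimension $G-F+4$ that is not equivalent to a space of Hankel matrices.
\end{proposition}
\begin{proof}
Let $P\in\bbR^{F\times(G+1)}$ be generic, with columns $p_i$. Let the columns of $Q\in\bbR^{(G+1)\times G}$ form a basis of the vectors with zero sum. Put
\[
\calL=\{P\diag(a)Q\mid a\in\bbR^{G+1}\}.
\]
For $a\in\bbH^{G+1}$, a vector $u\in\bbH^F$ is a left relation among the rows of $P\diag(a)Q$ if and only if $(p_i^\T u)a_i$ does not depend on $i$. If some $a_i$ is zero, this means that $p_i^\T u=0$ on the support of $a$, and the right rank is $\min(F,|\operatorname{supp}a|)$. Otherwise, the right rank is $F-1$ if $(a_i^{-1})_i\in P^\T\bbH^F$, and $F$ if not. These conditions are invariant under quaternion conjugation of $a$, so $\calL$ is balanced. They also show that $\dim\calL=G+1$.

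Let $A=P\diag(a)Q$, $u$ and $v$ violate the nondegeneracy condition, and put $y=P^\T u$ and $w=Qv$. The vector $y$ has at most $F-1$ zero entries, and $w$ has at least two nonzero entries. The equations $u\cdot v=0$, $u^\T A=0$ and $Av=0$ give in turn $y_iw_i=0$, $y_ia_i=0$ and $a_iw_i=0$ for all $i$. Hence $|\operatorname{supp}a|\le F-3$. A generic subspace $\calL'\subset\calL$ of codimension $F-3$ contains no such $A$, even over $\bbC$. By Bertini's theorem, $\calL'$ is nondegenerate. It is balanced and has dimension $G-F+4$.

For $\kappa\in\ker P$, define $T_\kappa$ by $QT_\kappa=\diag(\kappa)P^\T$. These matrices form an $m$-dimensional space of symmetrizers, so by Proposition~\ref{prop:symmetrizers} they span all the symmetrizers of $\calL'$. If $\calL'$ were equivalent to a space of Hankel matrices, the same would be true of the $m$ shifts, and $(\kappa,u)\mapsto T_\kappa u$ would be isomorphic to the multiplication of forms. Each bilinear form $(QT_\kappa u)_i=\kappa_i\,p_i^\T u$ has rank one, so all the $p_i$ would lie on a rational normal curve in $\bbP^{F-1}$. This is false, because such a curve is determined by $F+2$ generic points and $G+1\ge F+3$.
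\end{proof}

\paragraph{The role of nondegeneracy}
This hypothesis cannot be removed from Theorems~\ref{thm:square} and~\ref{thm:rect}. For $F\ge4$, the skew-symmetric $F\times F$ matrices form a balanced structure of dimension at least $6$. It has no nonzero symmetrizer, since $ZT+T^\T Z=0$ for all skew-symmetric $Z$ forces $T=0$. For $4\le F\le G-2$, the structure $\calL$ in the last proof is balanced, has dimension $G+1\ge G-F+5$, and is not equivalent to a space of Hankel matrices. We do not classify degenerate balanced structures, nor rectangular ones below the threshold of Theorem~\ref{thm:rect}.

\paragraph{Consequences for low-rank models}
By Corollary~\ref{cor:grids}, Theorem~\ref{thm:known} fails for most embeddings of multidimensional data. Placing the Hankel matrices of two or more channels side by side, with at least two rows, never gives a balanced structure. A Hankel-block-Hankel structure built from two-dimensional rectangular windows is balanced only if the row and column windows have the same shape. The Toeplitz structure $[h_{i-j}]_{i,j\in I}$ of a sparse array is balanced exactly when $I$ has a centre of symmetry. Moreover, a structure that contains a transitive one is transitive. By Theorem~\ref{thm:transitive}, adding a single parameter to the $F\times G$ Hankel structure, with $2\le F<G$, therefore destroys the equality of ranks.

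The proofs of Lemmas~\ref{lem:exchange} and~\ref{lem:real} use only that $\rankR B<F$ implies $\rankL B<F$. Hence, whenever one of the theorems of Section~\ref{sec:main} shows that a structure is not balanced, some matrix with this structure has deficient right rank and full left rank. For these structures, the side on which the rank is taken is part of the model and has to be specified.

\end{document}
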